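# Efficient semiparametric estimation of a two-component mixture of linear regressions, with or without a known component

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a mixture of two linear regressions with one entirely known component, Bordes, Kojadinovic and Vandekerkhove proved the asymptotic normality of moment estimators of the Euclidean parameter and of the unknown error c.d.f. Their result is improved in three directions. First, a different estimator satisfies the same functional central limit theorem with any number of explanatory variables, no moment condition on these variables, and only two moments on the errors. Second, the known component can be dispensed with: under stated conditions, the theorem holds when its scale is unknown, and also when both regression functions and both error distributions are unknown. Third, in each of these three models and under additional regularity conditions, the estimator attains the semiparametric efficiency bound, jointly for the Euclidean and the functional parameters. The gain in variance over the moment estimator is unbounded, even for Gaussian data. Confidence bands follow from a weighted bootstrap that needs no density estimate.

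## 1. Introduction

A finite mixture of regressions describes a population made of unobserved groups, each with its own linear relation between a response $Y$ and an explanatory vector $X$. Early work such as [13] specified the error distributions parametrically. A wrong specification can make the estimated coefficients inconsistent, which has motivated semiparametric approaches.

Hunter and Young [7] studied identifiability and an EM-type algorithm when all components share one unknown error distribution. Vandekerkhove [16] considered two components with symmetric errors, one component being known. Bordes, Kojadinovic and Vandekerkhove [2] removed the symmetry. Their Propositions 4.1 and 4.2 show that moment estimators of the proportion, the regression line and the error c.d.f. of the unknown component are asymptotically Gaussian at rate $\sqrt n$. They assume that $X$ is real with eight moments and that both error densities are bounded with bounded derivatives. Since their proof applies the central limit theorem to $Y^2$, it also uses four moments of the errors.

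That result has three limitations. Its moment conditions are strong. The estimator is imprecise: the standard deviations reported in [2] are 1.5 to 3 times those in [16]. Finally, one component must be known, and even the extension to an unknown scale is left in [2] without a limit theorem.

Later work addresses some of these points. Ekstrøm and Pipper [5] obtained asymptotically normal moment estimators of the Euclidean parameter for a vector $X$ and an unspecified contamination independent of $X$. Kitamura and Laage [8] proved identifiability results for nonparametric switching regressions and gave estimators with nonparametric polynomial rates. Ma, Wang, Xu and Yao [9] proved identifiability for arbitrary error densities. They also proved asymptotic normality of an EM-type estimator of the Euclidean parameter when the errors are rescalings of a single smooth, compactly supported density, under an assumption on the convergence of the algorithm. Oh, Lachos and Seo [11] proved consistency for Gaussian scale mixture errors. We know of no efficient estimator in the model of [2], and of no functional central limit theorem for two unrestricted error distributions. Both are obtained here.

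Several ingredients are borrowed. That characteristic functions can yield efficient estimators goes back to [6], and regularized weighting of infinitely many moment conditions to [4]. Reweighting the empirical measure by moment conditions comes from [1, 3]; see [17] for a growing number of estimated constraints. Comparing conditional transforms at several design points, and recovering a c.d.f. from a telescoping series, are ideas found in [8]. The main work below is to prove that the reweighting is valid uniformly over the c.d.f., and that our moment conditions capture all the information in the mixture.

Section 2 describes the three models and Section 3 derives the identifying equations. Section 4 contains the estimators and the main results, and Section 5 compares them with those of [2]. Proofs are given in the appendices.

## 2. Problem and notation

Let $X$ be an $\mathbb R^d$-valued random vector with unknown law $\mu$ and support $\mathcal X$. Let $R$ be a Bernoulli variable with parameter $\pi_0$. Let $\varepsilon^*,\varepsilon$ be centered errors with finite variances, c.d.f.s $F^*,F$ and densities $f^*,f$. Assume that $X$, $R$ and $(\varepsilon^*,\varepsilon)$ are independent, and set
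$$
Y=(1-R)\{m_0^*(X)+\varepsilon^*\}+R\{m_0(X)+\varepsilon\}.
$$
Here $m(x)=\alpha+\beta^\top x$ and $m^*(x)=\alpha^*+\beta^{*\top}x$, and the index $0$ marks true values. We observe $n$ independent copies $Z_i=(X_i,Y_i)$ of $(X,Y)$, whose law is $P$.

The parameters $\pi_0,\alpha_0,\beta_0,F$ are always unknown. We consider three levels of knowledge of the first component.

- **(K)** $m_0^*=0$ and $F^*=\bar F$ is known. For $d=1$ this is the model of [2].
- **(S)** $m_0^*=0$ and $F^*=\bar F(\cdot/\sigma_0)$, with $\bar F$ known and $\sigma_0>0$ unknown.
- **(U)** $m_0^*$ and $F^*$ are unknown.

We assume $0<\pi_0<1$, except that $\pi_0=1$ is allowed in (K). Formulas for (S) apply to (K) with $\sigma$ fixed at $1$. The density and characteristic function of $\bar F$ are $\bar f$ and $\bar\varphi$.

Let $\gamma$ be the vector of all unknown Euclidean parameters. A subvector $\theta\in\Theta$ will be estimated first:
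$$
\theta=(\beta,\pi)\ \text{ in (K)},\qquad \theta=(\beta,\pi,\sigma)\ \text{ in (S)},\qquad \theta=(\beta,\beta^*)\ \text{ in (U)}.
$$
In (K) and (S), the open set $\Theta$ is defined by $\pi,\sigma>0$. In (U) it is defined by $v_0^\top(\beta-\beta^*)>0$ for a fixed vector $v_0$. This only names the components: if the slopes differ, almost every $v_0$ gives $\theta_0\in\Theta$ after relabeling.

We write $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, $\mathbb G$ for a $P$-Brownian bridge, and $Q^r$ for the $r$-fold product of a measure $Q$. Weak convergence, denoted $\leadsto$, is in the sense of [15]. Adjoints are denoted by $\top$, Fourier transforms by $\hat b(s)=\int e^{isu}b(u)\,du$, and constants by $C$. Finally,
$$
g=\pi_0f(\cdot-\alpha_0),\qquad g^*=(1-\pi_0)f^*(\cdot-\alpha_0^*),\qquad \omega(x)=e^{-|x|^2}.
$$

## 3. Identifiability

The following assumption is used throughout.

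**A1.** In (K) and (S), $\mathcal X$ lies in no affine hyperplane and $m_0^2$ is not constant on $\mathcal X$. In (U), $\beta_0\ne\beta_0^*$, no nonzero polynomial of degree at most three vanishes on $\mathcal X$, and both errors have finite fourth moments.

The estimator of [2] requires a denominator proportional to $\mathrm{cov}\{X^2,m_0(X)^2\}$ to be nonzero, which implies A1 in (K). For $d=1$, the condition on $\mathcal X$ in (U) says that $X$ takes at least four values.

Let $c_\theta(s)=(1-\pi)\bar\varphi(\sigma s)$ in (K) and (S), and $c_\theta=0$ in (U). The conditional characteristic function of $Y$ is $\varphi=\varphi_{\theta_0}$, where
$$
\varphi_\theta(s|x)=\hat g(s)e^{is\beta^\top x}+\begin{cases}c_\theta(s)&\text{in (K), (S)},\\ \hat g^*(s)e^{is\beta^{*\top}x}&\text{in (U)}.\end{cases}
$$
The unknown transforms can be eliminated by a determinant. Take $r=2$ in (K) and (S), and $r=3$ in (U). Given $x_1,\dots,x_r$, let $\Lambda_{s,\theta}[u_l]$ be the determinant of the $r\times r$ matrix whose $l$th row is
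$$
(u_l,\ e^{is\beta^\top x_l})\quad\text{if } r=2,\qquad (u_l,\ e^{is\beta^\top x_l},\ e^{is\beta^{*\top}x_l})\quad\text{if } r=3.
$$
Fix a dense sequence $(s_j,v_{j1},\dots,v_{jr})_{j\ge1}$ in $\mathbb R\times(\mathbb R^d)^r$ with $|s_j|\le j$, and define
$$
\Delta_\theta(z_1,\dots,z_r)=\Big(2^{-j}\,\Lambda_{s_j,\theta}\big[e^{is_jy_l}-c_\theta(s_j)\big]\prod_{l=1}^r\omega(x_l)e^{iv_{jl}^\top x_l}\Big)_{j\ge1}.
$$
This kernel takes values in $\mathcal H=\ell^2(\mathbb C)$, regarded as a real Hilbert space. Let $M(\theta)=P^r\Delta_\theta$, and let $D$ be the derivative of $M$ at $\theta_0$. The next result is proved in Appendix A.

**Proposition 3.1.** *Under A1, $\theta_0$ is the only zero of $M$ in $\Theta$, and $D$ is injective.*

We now recover the rest of $\gamma_0$. In (K) and (S),
$$
\alpha_0=\frac{\mathbb E\{\omega(X)(Y-\pi_0\beta_0^\top X)\}}{\pi_0\,\mathbb E\,\omega(X)}.
$$
In (U), put $U=Y-\beta_0^{*\top}X$ and $W=(\beta_0-\beta_0^*)^\top X$. As in [2, 5], we use the first two conditional moments:
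$$
\mathbb E(U|X)=(1-\pi_0)\alpha_0^*+\pi_0\alpha_0+\pi_0W,\qquad \mathbb E(U^2-\pi_0W^2|X)=\text{const}+2\pi_0\alpha_0W.
$$
Two least-squares regressions on $W$, weighted by $\omega(X)$, give $\pi_0,\alpha_0,\alpha_0^*$. In each model, therefore,
$$
\gamma_0=\Gamma(\theta_0,P\kappa),\tag{1}
$$
where $\Gamma$ is a known rational function, smooth at $(\theta_0,P\kappa)$. The vector $\kappa$ consists of products of $\omega(x)$ with monomials in $(x,y)$. Their degree in $y$ is at most one in (K) and (S), and at most two in (U), so $P|\kappa|^2<\infty$.

It remains to recover $F$. In (K) and (S), we use a weighted form of the inversion in [2]:
$$
k_{t,\gamma}(z,z')=\omega(x)\Big[\mathbf 1\{y-m(x)\le t\}-(1-\pi)\bar F\Big(\frac{t+m(x)}\sigma\Big)\Big],\qquad k_{\infty,\gamma}=\pi\omega(x).
$$
In (U), let $\delta=(\beta-\beta^*)^\top(x'-x)$, $\delta_+=\max(\delta,0)$ and, for $j\in\mathbb Z$,
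$$
k^{j}_{t,\gamma}=\omega(x)\omega(x')\delta_+^2\big[\mathbf 1\{y-m(x)\le t-j\delta\}-\mathbf 1\{y'-m(x')\le t-(j+1)\delta\}\big].
$$
At $\gamma_0$, the first component cancels from the conditional mean of the bracket, leaving $\pi_0\{F(t-j\delta)-F(t-(j+1)\delta)\}$. We therefore set
$$
k_{\infty,\gamma}=\pi\omega(x)\omega(x')\delta_+^2,\qquad 
k_{t,\gamma}=\begin{cases}\sum_{j\ge0}k^j_{t,\gamma},&t\le0,\\ k_{\infty,\gamma}-\sum_{j<0}k^j_{t,\gamma},&t>0.\end{cases}
$$
In all three models,
$$
F(t)=\frac{P^2k_{t,\gamma_0}}{P^2k_{\infty,\gamma_0}},\qquad t\in\mathbb R.\tag{2}
$$
In (U), exchanging the two components gives the corresponding formula for $F^*$.

## 4. Estimation

### 4.1. Estimation of the Euclidean parameter vector

Let $M_n(\theta)=\mathbb P_n^r\Delta_\theta$. As a preliminary estimator, take a measurable minimizer $\tilde\theta_n$ over $\Theta$ of
$$
\|M_n(\theta)\|+n^{-1/2}\{|\theta|+1/\mathrm{dist}(\theta,\Theta^c)\}.
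$$
The penalty makes a compactness assumption unnecessary. For a probability measure $Q$, define
$$
\rho_{Q,\theta}(z)=\sum_{l=1}^r\int\Delta_\theta(z_1,\dots,z_{l-1},z,z_{l+1},\dots,z_r)\,dQ^{r-1}-rQ^r\Delta_\theta,
$$
and put $\rho=\rho_{P,\theta_0}$ and $\rho_n=\rho_{\mathbb P_n,\tilde\theta_n}$.

Choose $\lambda_n\downarrow0$ with $n\lambda_n^8\to\infty$, for instance $\lambda_n=n^{-1/10}$. Let $D_n$ be the derivative of $M_n$ at $\tilde\theta_n$, and set
$$
V_n=\{\mathbb P_n(\rho_n\otimes\rho_n)+\lambda_nI\}^{-1},\qquad B_n=(D_n^\top V_nD_n)^{-1}D_n^\top V_n .
$$
We update both the parameter and the empirical measure:
$$
\theta_n=\tilde\theta_n-B_nM_n(\tilde\theta_n),\qquad a_n=V_nM_n(\theta_n),\qquad 
\mathbb Q_n=\frac1n\sum_{i=1}^n\{1-\langle a_n,\rho_n(Z_i)\rangle\}\,\delta_{Z_i}.
$$
The signed measure $\mathbb Q_n$ has total mass one. In view of (1), our estimator is $\gamma_n=\Gamma(\theta_n,\mathbb Q_n\kappa)$. Estimators are given arbitrary values on the event, of vanishing probability, that they are undefined.

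To describe the limit, define $A:\mathcal H\to L_2(P)$ by $Aa=\langle a,\rho\rangle$. Let $\mathcal N$ be the closure of $A(\ker D^\top)$ and $\Pi$ the orthogonal projection onto $\mathcal N$. Put $D^+=(D^\top D)^{-1}D^\top$ and $\chi=-D^+\rho$. The next result is proved in Appendix B.

**Proposition 4.1.** *In each of the models (K), (S) and (U), under A1,*
$$
\sqrt n(\gamma_n-\gamma_0)=\mathbb G_n\psi^\gamma+o_P(1),\qquad \psi^\gamma=(I-\Pi)\,\dot\Gamma\binom{\chi}{\kappa-P\kappa},
$$
*where $\dot\Gamma$ is the derivative of $\Gamma$ at $(\theta_0,P\kappa)$.*

For computation, one may keep only the first $\lceil2\log_2n\rceil$ coordinates of $\Delta_\theta$. This changes the kernel and its first two derivatives by $o(1/n)$ locally uniformly, so the proofs are unaffected. Each coordinate of $M_n$ is a polynomial in sample means. Thus one evaluation of $M_n$ costs $O(n\log n)$ operations, and the update costs $O(n\log^2n)$.

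### 4.2. Estimation of the functional parameter

Equation (2) leads to
$$
F_n(t)=\frac{\mathbb Q_n^2k_{t,\gamma_n}}{\mathbb Q_n^2k_{\infty,\gamma_n}},\qquad t\in\mathbb R,
$$
and in (U) to a similar estimator $F_n^*$. Write $T_n=(\gamma_n,F_n)$ in (K) and (S), and $T_n=(\gamma_n,F_n,F_n^*)$ in (U). We regard $T_n$ and its target $T_0$ as elements of $\ell^\infty(\mathcal T)$, where $\mathcal T$ is the disjoint union of a finite set and one or two copies of $\mathbb R$.

**A2.** In (K), $f$ is uniformly continuous. In (S), in addition, $u\mapsto u\bar f(u)$ is continuous and vanishes at $\pm\infty$. In (U), $f$ and $f^*$ are continuous and are $O(u^{-2})$ as $|u|\to\infty$.

The smoothness assumed in [2] implies A2 in (K). Together with fourth moments, it also implies A2 in (U), because an $L$-Lipschitz density satisfies $f(u)^2\le2L\Pr(|\varepsilon|\ge|u|)$. Our first main result is proved in Appendix C.

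**Proposition 4.2.** *In each of the models (K), (S) and (U), under A1 and A2, there are centered functions $\psi_\iota\in\mathcal N^\perp$, $\iota\in\mathcal T$, such that $\sqrt n(T_n-T_0)(\iota)=\mathbb G_n\psi_\iota+o_P(1)$ for every $\iota$, and*
$$
\sqrt n(T_n-T_0)\leadsto\mathbb G\psi\quad\text{in }\ell^\infty(\mathcal T),
$$
*where $\mathbb G\psi=(\mathbb G\psi_\iota)_{\iota\in\mathcal T}$ is a tight Gaussian process.*

### 4.3. Efficiency

The following conditions are needed only for optimality. They do not enter the construction of $T_n$.

**A3.** We have $\pi_0<1$ and $\mathbb E|X|^2<\infty$, and $f$ is positive and absolutely continuous with $\int f'^2/f<\infty$. In (S), in addition, the scale family of $\bar F$ is differentiable in quadratic mean. In (U), in addition:

- $f^*$ satisfies the same conditions as $f$, and both densities are eventually monotone in each tail;
- $X$ is bounded, and the law of $W$ has a nonzero absolutely continuous part.

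We use the submodels $\tau\mapsto P_\tau$ that shift $\theta$ linearly and perturb $\mu$ and the unknown component densities by bounded multiples of themselves. They are written out in Appendix D. An estimator $T_n'$ is *regular* if, under sampling from $P_{1/\sqrt n}$, the sequence $\sqrt n\{T_n'-T(P_{1/\sqrt n})\}$ has the same tight weak limit for all these submodels. Our second main result is proved in Appendix D.

**Proposition 4.3.** *In each of the models (K), (S) and (U), under A1–A3, $T_n$ is regular and semiparametrically efficient in $\ell^\infty(\mathcal T)$. That is, the limit of every regular estimator of $T_0$ is distributed as the sum of $\mathbb G\psi$ and an independent random element.*

### 4.4. A weighted bootstrap and confidence bands

Let $\xi_i^{(j)}$, $i\le n$, $j\le N$, be independent, uniform on $\{0,2\}$, and independent of the data. Let $T_n^{(j)}$ be the estimator computed from the observations with $\xi_i^{(j)}=2$. This is random half-sampling, a form of the weighted bootstrap [12]. The next result is proved in Appendix E.

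**Proposition 4.4.** *Under A1 and A2, for every fixed $N$, the processes*
$$
\sqrt n(T_n-T_0),\quad \sqrt n(T_n^{(1)}-T_n),\quad\dots,\quad\sqrt n(T_n^{(N)}-T_n)
$$
*converge jointly to $N+1$ independent copies of $\mathbb G\psi$.*

An approximate confidence band can then be built as in [2]. It is centered at $F_n$, and its half-width is an empirical quantile of $\sup_t|F_n^{(j)}(t)-F_n(t)|$, $j\le N$.

## 5. Illustrations

In (K) and (S), the bound for $\theta$ has a closed form. Let $p(y|x)$ be the conditional density of $Y$, and let $\dot\ell$ be the score for $\theta$ when $\alpha$ and $f$ are held fixed. Define
$$
\bar p(u)=\Big[\mathbb E\frac1{p(m_0(X)+u|X)}\Big]^{-1},\qquad \ell(u)=\mathbb E\,\dot\ell(X,m_0(X)+u),\qquad \bar\ell=\frac{\int\ell\bar p}{\int\bar p}.
$$
The next result is proved in Appendix F.

**Proposition 5.1.**

*(i) In (K) and (S), under A1–A3, the asymptotic covariance matrix of $\theta_n$ is the inverse of*
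$$
P(\dot\ell\dot\ell^\top)-\int(\ell-\bar\ell)(\ell-\bar\ell)^\top\bar p .
$$

*(ii) In (K), let $X,\varepsilon,\varepsilon^*$ be standard normal, let $\alpha_0=0$, and fix $\pi_0\in(0,1)$. As $\beta_0\to\infty$, the asymptotic variance of $\beta_n$ tends to $1/\pi_0$. That of the slope estimator of [2] is equivalent to $21(1-\pi_0)\beta_0^2/(2\pi_0)$.*

*(iii) In (K), under A1 alone, if $f$ has no absolutely continuous version, then $\beta_n-\beta_0=o_P(n^{-1/2})$.*

The limit $1/\pi_0$ in (ii) is the bound that would apply if the labels were observed. The moment estimator, by contrast, deteriorates as the two lines separate. Part (iii) covers the exponential errors in the simulations of [2], for which the rate itself is improved.

## 6. Conclusion and possible extensions

Root-$n$ Gaussian inference on all the parameters of a two-component mixture of linear regressions does not require a known component. Whether the first component is known, known up to scale, or unknown, the same construction attains the corresponding efficiency bound under A1–A3.

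These results are asymptotic, and no finite-sample claim is made. Unlike the estimator of [2], ours involves choices, namely $\lambda_n$ and the frequencies, although under A3 they do not affect the limit. We have not proved efficiency in (U) for discrete or unbounded designs, and we have not treated more than two components.

## Appendix A. Proof of Proposition 3.1

For $\theta$ in a compact subset of $\Theta$, the $j$th coordinate of $\Delta_\theta$ is $2^{-j}$ times a signed sum of $r!$ products of $r$ factors. Each factor depends on one observation and is bounded by $C$. Its first two derivatives in $\theta$ are bounded by $Cj^2$, because $\omega$ decays rapidly and $\bar\varphi$ has two bounded continuous derivatives. We call this the *product structure*. In particular, $M$ is twice continuously differentiable and $\rho$ is bounded.

Let $\dot\varphi_h$ be the derivative of $\varphi_\theta$ at $\theta_0$ in the direction $h$, with $g$ and $g^*$ held fixed. For $S\in L_2(P)$, let
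$$
\hat S(s|x)=\mathbb E[\{S-\mathbb E(S|X)\}e^{isY}\mid X=x].
$$
The proof uses two lemmas.

**Lemma A.1.** *(i) $M(\theta)=0$ if and only if $\Lambda_{s,\theta}[\varphi(s|x_l)-c_\theta(s)]=0$ on $\mathcal X^r$ for all $s$.*

*(ii) $A^\top S+Dh=0$ if and only if, $\mu^r$-almost everywhere, $\Lambda_{s,\theta_0}[(\hat S-\dot\varphi_h)(s|x_l)]=0$ for all $s$.*

*Proof.* Given the $x_l$, the determinant in $\Delta_\theta$ has mean
$$
\Lambda_{s,\theta}[\varphi(s|x_l)-c_\theta(s)]=\Lambda_{s,\theta}[(\varphi_{\theta_0}-\varphi_\theta)(s|x_l)].
$$
This vanishes at $\theta_0$, where its derivative in the direction $h$ is $-\Lambda_{s,\theta_0}[\dot\varphi_h(s|x_l)]$.

Next, $A^\top S=P^r\{\Delta_{\theta_0}\sum_lS(z_l)\}$. The first column of the determinant in $\Delta_{\theta_0}$ may be replaced by $e^{isy_l}-\varphi(s|x_l)$. By conditional independence, the conditional mean of its product with $\sum_lS(z_l)$ is $\Lambda_{s,\theta_0}[\hat S(s|x_l)]$.

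In both (i) and (ii), the coordinates of the vector in question are thus $2^{-j}$ times the integrals of the stated determinant against $\prod_l\omega(x_l)e^{iv_l^\top x_l}d\mu^r$, along a dense sequence of $(s,v)$. These integrals are continuous in $(s,v)$. By uniqueness of Fourier transforms, they all vanish exactly when the determinant vanishes almost everywhere for each $s$. Continuity in $s$ gives a common null set, and in (i) continuity in $x$ extends the identity to $\mathcal X^r$. ∎

**Lemma A.2.** *Suppose that no nonzero polynomial of degree at most three vanishes on $\mathcal X$. For all small $s\neq0$, each of the following families is linearly independent on $\mathcal X$:*

*(a) the functions $e^{isb^\top x}$, for at most four distinct vectors $b$;*

*(b) the functions $e^{isb^\top x}$ and $isx_le^{isb^\top x}$, $l\le d$, for two distinct vectors $b$.*

*Proof.* Write the family as $u_k(sx)$. For a polynomial $\mathsf p$, the numbers $\mathsf p(-i\nabla)u_k(0)$ are the values $\mathsf p(b)$ and, in case (b), the derivatives $\partial_l\mathsf p(b)$. Polynomials of degree at most three can take arbitrary values at four points, or arbitrary values and gradients at two points. Hence the third-order Taylor polynomials of the $u_k$ are linearly independent.

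Choose a finite set $\mathcal X_0\subset\mathcal X$ on which no nonzero polynomial of degree at most three vanishes. For a unit vector $(c_k)$ and $|s|\le1$, the third-order Taylor polynomial of $\sum_kc_ku_k(sx)$ has maximum modulus at least $|s|^3/C$ on $\mathcal X_0$. The remainder there is at most $Cs^4$. ∎

**Proof of Proposition 3.1.** We have seen that $M(\theta_0)=0$.

*Model (U).* If $M(\theta)=0$, Lemmas A.1 and A.2(a) show that, for small $s\ne0$, $\varphi(s|\cdot)$ lies in the span of $e^{is\beta^\top x}$ and $e^{is\beta^{*\top}x}$. Since $\hat g(s)\hat g^*(s)\ne0$ for small $s$, Lemma A.2(a) gives $\{\beta,\beta^*\}=\{\beta_0,\beta_0^*\}$. Hence $\theta=\theta_0$.

If $Dh=0$, then for small $s\neq0$ the function
$$
\dot\varphi_h=is\hat g(s)(h_\beta^\top x)e^{is\beta_0^\top x}+is\hat g^*(s)(h_{\beta^*}^\top x)e^{is\beta_0^{*\top}x}
$$
lies in the span of the two true exponentials. Lemma A.2(b) gives $h=0$.

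*Models (K) and (S).* If $M(\theta)=0$, then $\varphi(s|x)=c_\theta(s)+b(s)e^{is\beta^\top x}$ on $\mathcal X$, where $b$ is twice differentiable and $b(0)=\pi$. Define $\alpha$ by $b'(0)=i\pi\alpha$. The first two derivatives at $s=0$ give
$$
\pi m=\pi_0m_0,\qquad \pi m^2=\pi_0m_0^2+\text{const}\qquad\text{on }\mathcal X .
$$
Thus $(\pi_0/\pi-1)m_0^2$ is constant on $\mathcal X$. By A1, $\pi=\pi_0$, and then $\beta=\beta_0$. Now $c_{\theta_0}(s)-c_\theta(s)=\{b(s)-\hat g(s)\}e^{is\beta_0^\top x}$. For small $s\ne0$ the exponential is not constant on $\mathcal X$, so both sides vanish. In (S), comparing second derivatives at zero gives $\sigma=\sigma_0$.

If $Dh=0$, then
$$
\dot c(s)e^{-ism_0(x)}+is\pi_0\,\mathbb E(e^{is\varepsilon})\,h_\beta^\top x
$$
does not depend on $x\in\mathcal X$, where
$$
\dot c(s)=-h_\pi\bar\varphi(\sigma_0s)+(1-\pi_0)h_\sigma s\bar\varphi'(\sigma_0s)=-h_\pi+O(s^2).
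$$
Subtract the values at two points $x,x'$ and expand in $s$. The coefficient of $s^2$ is $h_\pi\{m_0(x)^2-m_0(x')^2\}/2$, so $h_\pi=0$. The coefficient of $s$ then gives $h_\beta=0$. Finally, $\dot c$ must vanish near zero, which in (S) gives $h_\sigma=0$. ∎

## Appendix B. Proof of Proposition 4.1

*Preliminary estimator.* By the product structure, we may expand each product of sample means around its limit and sum the mean squared remainders over $j$. This gives $M_n(\theta_0)=\mathbb P_n\rho+O_P(n^{-1})$ and $\dot M_n(\theta_0)=D+O_P(n^{-1/2})$. Hence, uniformly near $\theta_0$,
$$
M_n(\theta)=\mathbb P_n\rho+D(\theta-\theta_0)+O_P(n^{-1}+|\theta-\theta_0|^2).\tag{3}
$$
Comparing the criterion at $\tilde\theta_n$ and at $\theta_0$ shows that $\|M_n(\tilde\theta_n)\|=O_P(n^{-1/2})$. It also shows that $\tilde\theta_n$ lies in a compact subset of $\Theta$ with probability arbitrarily close to one. On such a set the $M_n$ are equicontinuous, so they converge uniformly in probability to $M$. Proposition 3.1 gives consistency, and then (3) gives $\tilde\theta_n-\theta_0=O_P(n^{-1/2})$. Using the product structure again,
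$$
\|D_n-D\|+\sup_z\|\rho_n(z)-\rho(z)\|=O_P(n^{-1/2}).\tag{4}
$$

*The update.* Write $\lambda=\lambda_n$ and define the deterministic operators
$$
\Omega=A^\top A,\quad V=(\Omega+\lambda I)^{-1},\quad B=(D^\top VD)^{-1}D^\top V,\quad L=V(I-DB).
$$
For $\lambda\le1$ we have $D^\top VD\ge D^\top D/(\|\Omega\|+1)$. Its inverse is therefore bounded, and $\|B\|=O(\lambda^{-1})$. By (4) and the resolvent identity,
$$
\|V_n-V\|=O_P(\lambda^{-2}n^{-1/2}),\qquad \|B_n-B\|=O_P(\lambda^{-3}n^{-1/2}).
$$
Since $B_nD_n=I$, two applications of (3) yield
$$
\theta_n-\theta_0=-B\,\mathbb P_n\rho+O_P(\lambda^{-3}n^{-1}),\qquad a_n=L\,\mathbb P_n\rho+O_P(\lambda^{-4}n^{-1}).\tag{5}
$$
Both remainders are $o_P(n^{-1/2})$.

*The projection.* Let $J$ be the inclusion of $\ker D^\top$ in $\mathcal H$, and put $A_0=AJ$. We have $D^\top L=0$ and $(\Omega+\lambda I)L=I-DB$. Consequently $L=J(A_0^\top A_0+\lambda I)^{-1}J^\top$. Thus $\|L\|\le1/\lambda$, $\|a_n\|=O_P(\lambda^{-1}n^{-1/2})$, and
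$$
\Pi_n:=ALA^\top=A_0A_0^\top(A_0A_0^\top+\lambda I)^{-1}.
$$
By the spectral theorem, $\Pi_n$ is a contraction converging strongly to $\Pi$. Chebyshev's inequality gives
$$
\mathbb G_n(\Pi_n-\Pi)\phi=o_P(1)\qquad\text{for each }\phi\in L_2(P).\tag{6}
$$
Applying $D^+$ to $(\Omega+\lambda I)L=I-DB$ gives $D^+\Omega L=D^+-B$. Since $\Pi_n\chi=-D^+\Omega L\rho$, it follows that $-B\rho=(I-\Pi_n)\chi$. Hence
$$
\sqrt n(\theta_n-\theta_0)=\mathbb G_n(I-\Pi)\chi+o_P(1).
$$
Finally, for $\phi\in L_2(P)$, (4) gives $\mathbb P_n(\phi\rho_n)=A^\top\phi+O_P(n^{-1/2})$. By (5) and (6),
$$
\sqrt n(\mathbb Q_n-P)\phi=\mathbb G_n\phi-\langle L\mathbb G_n\rho,A^\top\phi\rangle+o_P(1)=\mathbb G_n(I-\Pi)\phi+o_P(1).
$$
Apply this to the coordinates of $\kappa$, and use the delta method in (1). ∎

## Appendix C. Proof of Proposition 4.2

Call a class $\mathcal K$ of real functions of $(z,z')$ *admissible* if each member is a sum $\sum_{j\ge1}k_j$ with $k_j\in\mathcal K_j$, where the classes $\mathcal K_j$ have two properties.

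- $\mathcal K_j$ has envelope $j^{-2}\bar k$, with $P^2\bar k^2<\infty$ and $\int\bar k(z,z)\,dP<\infty$.
- The covering numbers satisfy $\sup_QN(\eta j^{-2}\|\bar k\|_{Q,2},\mathcal K_j,L_2(Q))\le(C/\eta)^C$ for $0<\eta\le1$, with $C$ independent of $j$.

Our classes are Borel-parametrized by Euclidean sets, so the usual measurability requirements hold. Put
$$
\phi_k(z)=\int\{k(z,z')+k(z',z)\}\,dP(z')-2P^2k .
$$

**Lemma C.1.** *If $\mathcal K$ is admissible, then, uniformly over $\mathcal K$,*
$$
\sqrt n(\mathbb Q_n^2-P^2)k=\mathbb G_n(I-\Pi_n)\phi_k+o_P(1).
$$
*The process on the right is asymptotically equicontinuous for the $L_2(P^2)$ distance and converges weakly to $k\mapsto\mathbb G(I-\Pi)\phi_k$.*

*Proof.* For a class with polynomial uniform covering numbers, the expected supremum of the empirical process is at most a constant times the $L_2$ norm of the envelope [15, Theorem 2.14.1]. The same holds for $n$ times a degenerate $U$-process of order two [10, Theorem 6]. Apply these bounds to the Hoeffding decomposition over each $\mathcal K_j$, bound the diagonal terms by the envelope, and sum over $j$. We obtain
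$$
\mathbb E\sup_{\mathcal K}|\mathbb G_n\phi_k|\le C,\qquad \mathbb E\sup_{\mathcal K}|(\mathbb P_n^2-P^2)k-\mathbb P_n\phi_k|\le C/n.\tag{7}
$$
The constants are unchanged if $\mathcal K$ is multiplied by a fixed function bounded by one. The $j$th coordinate of $\rho$ is bounded by $C2^{-j}$. Applying (7) coordinatewise and using (4), we get, uniformly in $k$,
$$
\mathbb P_n^2\big[k\,\{\rho_n(z)+\rho_n(z')\}\big]=A^\top\phi_k+O_P(n^{-1/2}).
$$
Expanding the weights of $\mathbb Q_n^2$ now gives
$$
\mathbb Q_n^2k=\mathbb P_n^2k-\langle a_n,A^\top\phi_k\rangle+O_P(\lambda^{-2}n^{-1}).
$$
Together with (5) and (7), this proves the expansion.

To cover $\mathcal K$ at relative precision of order $\eta$, discard the terms with $j>1/\eta$ and cover each remaining $\mathcal K_j$ at relative precision $\eta$. The uniform entropy is thus $O\{\eta^{-1}\log(C/\eta)\}=O(\eta^{-3/2})$. By Jensen's inequality the class $\{\phi_k\}$ inherits this bound, so it is Donsker.

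It remains to treat $\mathbb G_n\Pi_n\phi_k$. For every $\phi\in L_2(P)$,
$$
\|\Pi_n\phi\|_2\le\|\phi\|_2,\qquad \|\Pi_n\phi\|_\infty\le C\lambda^{-1}\|\phi\|_2,\qquad |\mathbb G_n\Pi_n\phi|\le C\lambda^{-1}\|\phi\|_2\|\mathbb G_n\rho\|.\tag{8}
$$
For bounded functions $u_1,\dots,u_N$, Lemma 19.33 of [14] states that
$$
\mathbb E\max_l|\mathbb G_nu_l|\le C\Big\{\max_l\|u_l\|_2\sqrt{\log(1+N)}+n^{-1/2}\max_l\|u_l\|_\infty\log(1+N)\Big\}.
$$
Fix $\eta>0$ and consider the differences $\phi=\phi_k-\phi_{k'}$ with $\|\phi\|_2\le\eta$. Chain them along nets of radii $\eta_l=2^{-l}\eta$, stopping at the first radius below $\lambda^2$. Bound the links by the first two inequalities in (8), and the final remainder by the third. For large $n$,
$$
\mathbb E\sup_\phi|\mathbb G_n\Pi_n\phi|\le C\sum_l\big(\eta_l^{1/4}+\lambda^{-1}n^{-1/2}\eta_l^{-1/2}\big)+C\lambda\le C\big(\eta^{1/4}+\lambda^{-2}n^{-1/2}+\lambda\big).
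$$
This proves asymptotic equicontinuity. Finite-dimensional convergence follows from (6). ∎

**Lemma C.2.** *Under A1 and A2, the functions $k_{t,\gamma}$, with $t\in\mathbb R\cup\{\infty\}$ and $\gamma$ near $\gamma_0$, form an admissible class. Moreover, there is a bounded vector function $t\mapsto\dot k_t$ such that, as $\gamma\to\gamma_0$,*
$$
\sup_tP^2(k_{t,\gamma}-k_{t,\gamma_0})^2\to0,\qquad 
\sup_t\big|P^2(k_{t,\gamma}-k_{t,\gamma_0})-\dot k_t^\top(\gamma-\gamma_0)\big|=o(|\gamma-\gamma_0|).\tag{9}
$$

*Proof.* The assertions for $t=\infty$ are immediate.

*Admissibility.* In (K) and (S), the kernels are sums and products of members of bounded VC-subgraph classes, since $\bar F$ is monotone. One class $\mathcal K_1$ suffices.

In (U), the subgraph of $k^j_{t,\gamma}$ is determined by the signs of a fixed number of functions from a fixed finite-dimensional space. All the $k^j_{t,\gamma}$ therefore belong to one VC-subgraph class. If a term $k^j_{t,\gamma}$ occurring in $k_{t,\gamma}$ is nonzero, then $\delta>0$ and
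$$
(|j|-1)\delta\le|y-m(x)|+|y'-m(x')| .
$$
Every such term is consequently bounded by $C(1+j^2)^{-1}\omega(x)\omega(x')(1+|z|^2+|z'|^2)$. This is square integrable by A1, and admissibility follows after reindexing.

*Continuity.* Fix $x,x'$ and $j$. Corresponding indicators at $\gamma$ and $\gamma_0$ differ only when $y$ or $y'$ lies in an interval whose length tends to zero and does not depend on $t$. The conditional c.d.f.s of $Y$ are uniformly continuous. Also, $\bar F\{(t+m(x))/\sigma\}$ converges uniformly in $t$, because $\bar F$ is continuous with limits at $\pm\infty$. Dominated convergence, in $(x,x')$ and in $j$, gives the first part of (9).

*Differentiability in (K) and (S).* Put $\bar f_1(u)=u\bar f(u)$. Then $P^2k_{t,\gamma}$ is the expectation of $\omega(X)$ times
$$
\pi_0F\{t+(m-m_0)(X)\}+(\pi-\pi_0)\bar F\Big(\frac{t+m(X)}\sigma\Big)+(1-\pi_0)\int_{\sigma_0}^\sigma\bar f_1\Big(\frac{t+m(X)}u\Big)\frac{du}u .
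$$
For fixed $X$, A2 makes this expression differentiable at $\gamma_0$ uniformly in $t$. Its difference quotients are bounded by $C(1+|X|)$, so dominated convergence applies.

*Differentiability in (U).* Let
$$
v=t+(m-m_0)(x),\qquad v^*=t+(m-m_0^*)(x),
$$
$$
\zeta=(\beta-\beta_0)^\top(x'-x),\qquad \zeta^*=(\beta^*-\beta_0^*)^\top(x'-x).
$$
Put $\Sigma(v,\delta)=\delta^2\sum_{j\ge0}f(v-j\delta)$ for $\delta>0$, and $\Sigma=0$ otherwise. Define $\Sigma^*$ similarly from $f^*$. For $t\le0$, the conditional mean of $k_{t,\gamma}$ is $\omega(x)\omega(x')$ times
$$
\pi_0\delta_+^2F(v)-\pi_0\int_0^\zeta\Sigma(v-\delta+u,\delta)\,du-(1-\pi_0)\int_0^{\zeta^*}\Sigma^*(v^*+u,\delta)\,du.\tag{10}
$$
By A2, $\Sigma$ and $\Sigma^*$ are continuous and bounded by $C(|\delta|+\delta^2)$. They tend to zero as $v\to-\infty$, locally uniformly in $\delta$. They are therefore uniformly continuous on every set $(-\infty,a]\times[-a,a]$.

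Since $\zeta$ and $\zeta^*$ are linear in $\gamma-\gamma_0$, and $f$ is uniformly continuous, (10) is differentiable at $\gamma_0$ uniformly in $t\le0$. Its difference quotients are bounded by a polynomial in $|x|+|x'|$, so dominated convergence applies again.

For $t>0$, the conditional mean of $k_{\infty,\gamma}-k_{t,\gamma}$ has the form (10), with $1-F(v)$ in place of $F(v)$. The two series become $\sum_{j\ge0}f(v+u+j\delta)$ and $\sum_{j\ge1}f^*(v^*+u+j\delta)$. The same argument applies on right half-lines. ∎

**Proof of Proposition 4.2.** Write $\phi_t=\phi_{k_{t,\gamma_0}}$. By the two lemmas and Proposition 4.1, uniformly in $t\in\mathbb R\cup\{\infty\}$,
$$
\sqrt n(\mathbb Q_n^2k_{t,\gamma_n}-P^2k_{t,\gamma_0})=\mathbb G_n\{(I-\Pi_n)\phi_t+\dot k_t^\top\psi^\gamma\}+o_P(1).
$$
This process is asymptotically tight, and for each fixed $t$ we may replace $\Pi_n$ by $\Pi$. Taking the ratio in (2) shows that $\sqrt n(F_n-F)$ is asymptotically tight and that $F_n(t)$ has influence function
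$$
\psi_t^F=\frac{(I-\Pi)\{\phi_t-F(t)\phi_\infty\}+\{\dot k_t-F(t)\dot k_\infty\}^\top\psi^\gamma}{P^2k_{\infty,\gamma_0}}.\tag{11}
$$
This function is centered and orthogonal to $\mathcal N$. The argument for $F_n^*$ is identical. The multivariate central limit theorem gives the joint finite-dimensional limits. ∎

## Appendix D. Proof of Proposition 4.3

Take a direction $h$ for $\theta$, a bounded function $a$ with $\mu a=0$, and functions $b,b^*$ with $|b|\le Cg$ and $|b^*|\le Cg^*$. Require that
$$
b^*=0\ \text{ and }\int b=h_\pi\quad\text{in (K), (S)},\qquad\quad \int(b+b^*)=0\quad\text{in (U)}.\tag{12}
$$
For small $|\tau|$, define $P_\tau$ by replacing $\theta_0$ by $\theta_0+\tau h$, $\mu$ by $(1+\tau a)\mu$, $g$ by $g+\tau b$ and, in (U), $g^*$ by $g^*+\tau b^*$. The intercepts are redefined so that the errors are centered. Then $P_\tau$ belongs to the model.

Under A3, the laws of $(X,Y,R)$ along this path are differentiable in quadratic mean. This property is preserved when $R$ is discarded. The score of $P_\tau$ is
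$$
S(x,y)=a(x)+\frac{\dot p_h(y|x)+b(y-\beta_0^\top x)+b^*(y-\beta_0^{*\top}x)}{p(y|x)},\tag{13}
$$
where $\dot p_h(\cdot|x)$ is the integrable function with Fourier transform $\dot\varphi_h(\cdot|x)$. In particular, $\dot p_h/p\in L_2(P)$. These scores form a linear space $\mathcal S$. The key step is the following lemma.

**Lemma D.1.** *The closure of $\mathcal S$ is the space of centered elements of $\mathcal N^\perp$. Moreover, the score (13) satisfies $P(\chi S)=h$.*

*Proof.* For the score (13), Lemma A.1(ii) gives $A^\top S=-Dh$. Hence $S\perp\mathcal N$ and $P(\chi S)=h$.

Conversely, let $S\perp\mathcal N$ be centered. Then $A^\top S\perp\ker D^\top$, so $A^\top S=-Dh$ for some $h$. Put
$$
q=\{S-\mathbb E(S|X)\}p-\dot p_h .
$$
Then $q/p\in L_2(P)$ and, by Lemma A.1(ii), $\Lambda_{s,\theta_0}[\hat q(s|x_l)]=0$ for all $s$, almost everywhere. The function $\mathbb E(S|X)$ is a limit of bounded centered functions $a$. It therefore suffices to approximate $q/p$ by the terms in (13) involving $b$ and $b^*$.

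*Models (K) and (S).* The determinant identity says that $q(y|x)=b(y-\beta_0^\top x)$ for an integrable $b$. Integration in $y$ gives $\int b=h_\pi$. Let $b_j=b\,\mathbf 1(|b|\le jg)$. Since $g>0$, dominated convergence gives $b_j\to b$ in $L_1$ and $b_j(y-\beta_0^\top x)/p\to q/p$ in $L_2(P)$. Adding a multiple of $g$ that tends to zero restores (12).

*Model (U), first step: decomposition of $q$.* Replace $y$ by $y-\beta_0^{*\top}x$ and write $w=(\beta_0-\beta_0^*)^\top x$, so that $p(y|x)=g^*(y)+g(y-w)$. For almost every $x$, we have $\int q\,dy=0$ and, by the Cauchy–Schwarz inequality, $\int(1+|y|)|q|\,dy<\infty$.

Write $q_l=q(\cdot|x_l)$ and $\nabla_lu=u(\cdot-w_1)-u(\cdot-w_l)$. The determinant identity becomes
$$
\nabla_3(q_1-q_2)=\nabla_2(q_1-q_3).
$$
By Fubini's theorem, fix $x_1,x_2$ with $\delta=w_2-w_1>0$ such that this holds for almost every $x_3$. Define
$$
b(u)=\sum_{j\ge0}(q_1-q_2)(u+w_1-j\delta),\qquad \tilde b(u)=-\sum_{j<0}(q_1-q_2)(u+w_1-j\delta).
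$$
The function $b$ is integrable on left half-lines and $\tilde b$ on right half-lines. Moreover $\nabla_2b=\nabla_2\tilde b=q_1-q_2$. Thus $\nabla_3b-(q_1-q_3)$ is $\delta$-periodic and integrable on a half-line, and so it vanishes. The same holds for $\tilde b$.

It follows that $b-\tilde b$ has period $w_3-w_1$ for almost every $x_3$. The periods of a locally integrable function form a closed subgroup of $\mathbb R$, which here is uncountable by A3. Hence $b-\tilde b$ is constant almost everywhere. Its integral over $[0,\delta]$ is $\int(q_1-q_2)=0$, so $b=\tilde b\in L_1$. With $b^*=q_1-b(\cdot-w_1)$, we obtain
$$
q(y|x)=b^*(y)+b(y-w),\qquad b,b^*\in L_1,\qquad \int(b+b^*)=0 .
$$

*Model (U), second step: truncation.* We know that $q/p\in L_2(P)$, but not that its two summands are in $L_2(P)$. To separate them, we use a contraction of the kind familiar from Dirichlet forms. For $\eta>0$, let $b_\eta,b_\eta^*$ be the images of $b,b^*$ under
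$$
u\mapsto\mathrm{sign}(u)\min\{(|u|-2\eta)_+,\,1/\eta\}.
$$
This map is odd and 1-Lipschitz, so $q_\eta=b_\eta^*(y)+b_\eta(y-w)$ satisfies $|q_\eta|\le|q|$. As $\eta\to0$, therefore, $q_\eta/p\to q/p$ in $L_2(P)$ and $\int(b_\eta+b_\eta^*)\to0$.

Let $G=\{|b|>2\eta\}$ and $G^*=\{|b^*|>2\eta\}$, and regard $p,q$ as functions of $(y,w)$. We claim that
$$
\mathbb E\int\frac{\mathbf 1(y\in G^*,\ y-W\in G)}{p(y|W)}\,dy<\infty.\tag{14}
$$
Bounded ranges of $y$ contribute a finite amount, since $g^*$ is continuous and positive. By symmetry it is enough to treat large positive $y$.

Let $\nu$ be the absolutely continuous part of the law of $W$. Choose $w_0$ such that $\nu$ gives the same mass $2c>0$ to each side of $w_0$. The sets $\{|b|>\eta\}$ and $\{|b^*|>\eta\}$ have finite Lebesgue measure, and $\nu$ has bounded support. Hence, for all large $u$,
$$
\nu\{w':|b(u-w')|>\eta\}\le c,\qquad \nu\{w':|b^*(u+w')|>\eta\}\le c .
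$$
Take $y\in G^*$ large and $u=y-w\in G$. Since $W$ is bounded, $u$ is large too.

If $w\ge w_0$, consider the points $w'<w_0$ with $|b(y-w')|\le\eta$. They have $\nu$-measure at least $c$. At these points $|q(y|w')|\ge\eta$, and $p(y|w')\le p(y|w)$ by the tail monotonicity of $g$. Thus
$$
\frac{c\eta^2}{p(y|w)}\le\mathbb E\,\frac{q^2}{p}(y|W).
$$
If $w<w_0$, use instead the points $w'>w_0$ with $|b^*(u+w')|\le\eta$, and the tail monotonicity of $g^*$. This gives
$$
\frac{c\eta^2}{p(y|w)}\le\mathbb E\,\frac{q^2}{p}(u+W|W).
$$
The two right-hand sides integrate, in $y$ and $u$ respectively, to $P(q/p)^2<\infty$. This proves (14).

Outside the set in (14), at most one summand of $q_\eta$ is nonzero, so each is bounded in modulus by $|q|$. On that set, each is bounded by $1/\eta$. Hence both $b_\eta^*(y)/p$ and $b_\eta(y-w)/p$ belong to $L_2(P)$. Each can now be truncated as in (K), using $g^*$ and $g$ respectively. Letting $\eta\to0$ and correcting the total mass by a vanishing multiple of $g$ completes the approximation. ∎

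**Proof of Proposition 4.3.** Fix a path with score $S$. We use the following consequence of differentiability in quadratic mean. If densities $p_\tau$ have score $S$ and $\int\bar k^2p_\tau$ is bounded, then
$$
\int\bar k\,\big|\tau^{-1}(p_\tau-p_0)-Sp_0\big|\to0 .
$$
Indeed, the expression inside the modulus equals
$$
e_\tau(\sqrt{p_\tau}+\sqrt{p_0})+\tfrac12S\sqrt{p_0}(\sqrt{p_\tau}-\sqrt{p_0}),
$$
with $e_\tau\to0$ in $L_2$. The Cauchy–Schwarz inequality handles the first term. For the second, $\bar k|\sqrt{p_\tau}-\sqrt{p_0}|$ is bounded in $L_2$ and tends to zero in measure, hence weakly.

Apply this to $P_\tau$ with envelope $|\kappa|$, and to $P_\tau^2$ with the envelope of Lemma C.2. The required second moments are bounded by the construction of the path. We get
$$
(P_\tau-P)\kappa=\tau P(\kappa S)+o(\tau),\qquad (P_\tau^2-P^2)k=\tau P(\phi_kS)+o(\tau),
$$
the latter uniformly over the class in Lemma C.2.

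Identities (1) and (2) hold at each $P_\tau$ with its own parameters. Differentiate them using these expansions, (9), and the relations $\Pi S=0$ and $P(\chi S)=h$. Comparison with Proposition 4.1 and (11) gives
$$
\sup_{\iota\in\mathcal T}\big|T(P_\tau)(\iota)-T_0(\iota)-\tau P(\psi_\iota S)\big|=o(\tau).\tag{15}
$$
Under sampling from $P_{1/\sqrt n}$, asymptotic tightness is preserved by contiguity. Le Cam's third lemma then gives $\sqrt n(T_n-T_0)\leadsto\mathbb G\psi+P(\psi S)$. By (15), $T_n$ is regular.

The convolution theorem [15, Theorem 3.11.2] applies to a differentiable parameter with a linear tangent space. It states that every regular limit is the sum of a centered Gaussian element and an independent element. The Gaussian covariance is that of the gradients projected onto the closed tangent space. By (15) the $\psi_\iota$ are gradients, and by Lemma D.1 they already belong to that space. The Gaussian element is therefore $\mathbb G\psi$. ∎

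## Appendix E. Proof of Proposition 4.4

Given the weights, the $j$th subsample is an i.i.d. sample from $P$ of size $n_j$, and $n_j/n\to1/2$ in probability. Proposition 4.2 applied to this sample shows that $\sqrt n(T_n^{(j)}-T_0)$ is asymptotically tight. It also gives, for each $\iota$,
$$
\sqrt n(T_n^{(j)}-T_n)(\iota)=\frac1{\sqrt n}\sum_{i=1}^n(\xi_i^{(j)}-1)\psi_\iota(Z_i)+o_P(1).
$$
The variables $\xi_i^{(j)}-1$ are independent random signs. The multivariate central limit theorem gives the stated finite-dimensional limits, and tightness completes the proof. ∎

## Appendix F. Proof of Proposition 5.1

(i) By Proposition 4.3, the covariance is the inverse of the efficient information. The latter is the covariance of $\dot\ell$ after its projection on the nuisance scores is removed. The score $\dot\ell$ is orthogonal to functions of $x$. With $u=y-m_0(x)$, the truncation in Lemma D.1 shows that the remaining nuisance scores have closure
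$$
\Big\{b(u)/p:\ \int b^2/\bar p<\infty,\ \int b=0\Big\}.
$$
Here $P(b/p)^2=\int b^2/\bar p$ and $P(\dot\ell\,b/p)=\int\ell b$. The projection of $\dot\ell$ therefore corresponds to $b=(\ell-\bar\ell)\bar p$, which gives the formula.

(ii) Here $f$ is the standard normal density. Let $\varrho=\pi_0f(u)/p$, so that
$$
\dot\ell=\Big(xu\varrho,\ \frac{\varrho-\pi_0}{\pi_0(1-\pi_0)}\Big).
$$
As $\beta_0\to\infty$, $\varrho\to1$ for fixed $u$ and $x\ne0$. Since $\varrho p=\pi_0f(u)$ and $\varrho\le1$, dominated convergence gives
$$
P(\dot\ell\dot\ell^\top)\to\mathrm{diag}\Big(\pi_0,\ \frac1{\pi_0(1-\pi_0)}\Big),\qquad \ell(u)\to\ell_\infty:=(0,1/\pi_0).
$$
Moreover $|\ell(u)|\le C(1+|u|)$. Also $\bar p\le2f$, because $p\le f(u)$ whenever $ux\ge0$. The trace of the integral in (i) is at most $\int|\ell-\ell_\infty|^2\bar p$, which tends to zero. The variance of $\beta_n$ therefore tends to $1/\pi_0$.

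Since $\alpha_0=0$ and $\mathrm{cov}(X,X^2)=0$, the slope estimator of [2] is, to first order, the least-squares slope of $Y^2$ on $X^2$ divided by that of $Y$ on $X$. Its influence function is
$$
\frac{(X^2-1)(Y^2-1-\pi_0\beta_0^2X^2)/2-\beta_0X(Y-\pi_0\beta_0X)}{\pi_0\beta_0}.
$$
Divided by $\beta_0$, this converges in mean square to $(R-\pi_0)X^2(X^2-3)/(2\pi_0)$. The assertion follows from $\mathbb E\{X^4(X^2-3)^2\}=42$.

(iii) Let $S$ be the influence function of the $l$th coordinate of $\beta_n$, that is, the corresponding coordinate of $(I-\Pi)\chi$. Since $S\perp\mathcal N$, we have $A^\top S=-Dh$ for some $h$, and $PS^2=(h_\beta)_l$. By Lemma A.1(ii),
$$
e^{-is\beta_0^\top x}\{\hat S(s|x)+h_\pi\bar\varphi(s)\}-is\,\hat g(s)\,h_\beta^\top x
$$
is the same function of $s$ for almost every $x$. If $h_\beta\ne0$, subtract its values at two points where $h_\beta^\top x$ differs. This shows that $s\hat g(s)$ is the Fourier transform of an integrable function. Then $g$ has an integrable distributional derivative, and hence an absolutely continuous version, contrary to the hypothesis. Thus $h_\beta=0$ and $S=0$. ∎
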